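# Can an Ensemble Do With Fewer Trees?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree ensembles with few trees can be explained efficiently, whereas ensembles of many small trees are hard to explain. It is therefore natural to try to rewrite a given ensemble with fewer trees and the same predictions. Akutsu, Melkman and Takasu showed how to remove a constant number of trees at polynomial cost when the ensemble is the majority of $n$ variables. For general ensembles they had to allow errors, and the exact case was left unresolved. We settle it negatively and unconditionally: removing just two trees from a majority vote of $n$ depth-two trees can force a tree with $2^{\Omega(\sqrt n)}$ leaves. We also determine when the majority function itself can be compressed. With $n-2c$ trees, the optimal tree size is $n^{\Theta(c)}$ for $1\le c\le n^{1/2-\delta}$, and polynomial size is possible if and only if $c$ is bounded. Both results follow from a rigidity theorem: if a shallow ensemble of fewer than $(2-\varepsilon)n$ trees computes majority, then its vote count equals the Hamming weight of the input plus a constant.

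## 1. Introduction

The cost of explaining a tree ensemble depends very differently on the number of its trees and on their size. Bassan et al. (2025) showed that several standard explanation queries remain intractable for trees of constant size, but can be answered in time $s^{O(k)}$, up to polynomial factors, for $k$ trees with $s$ leaves each. Their algorithms condition the ensemble on a partial assignment and then examine one root-to-leaf path from each tree. They conclude that a few deep trees are computationally preferable to many shallow ones.

This raises a question about representations, which their work does not consider. Can a given ensemble be rewritten with fewer trees, without making the trees much larger?

Kumano and Akutsu (2022) proved that representing the majority of $n$ variables by $k$ trees requires $\Omega((2^n/\sqrt n)^{2/(k+1)})$ nodes. This bound is constant when $k$ is proportional to $n$. Akutsu et al. (2023) then represented majority by $n-2c$ trees of size $O(n^{c+1})$, for every constant $c$. Their construction becomes exponential when the variables are replaced by trees, so for general ensembles they obtained only an approximate reduction. Two questions remain:

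(i) Can two trees always be removed from an ensemble exactly, at polynomial cost?

(ii) For the majority function, can more than a constant number be removed at polynomial cost?

**Our Contributions.** We answer both questions negatively. Like Bassan et al., we separate the number of trees from their size. We use conditioning and the choice of one path per tree to prove lower bounds. Conditioning makes small trees shallow. Counting the features on one path per tree then shows that the vote count takes few values near the decision boundary. An arithmetic argument extends this information to every input.

### 1.1. Negative Compression Corollaries

- **Removing even two trees has superpolynomial cost.** For every $r\ge4$, there is an ensemble of $n$ trees of size at most $r$ such that every equivalent ensemble of $k<n$ trees contains a tree of size $r^{\Omega(n/\sqrt k)}$.
- **Majority can lose only a constant number of trees at polynomial cost.** Removing $2c$ trees requires size $n^{\Omega(c)}$ for $c\le n^{1/2-\delta}$. Hence the construction of Akutsu et al. is optimal up to a constant factor in the exponent.
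- **Larger reductions of majority are much more expensive.** For $k\le n-\sqrt n$, we improve the exponent in the bound of Kumano and Akutsu from $\Omega(n/k)$ to $\Omega(n/\sqrt k)$.

### 1.2. Positive Compression Corollaries

- **Weights or small errors remove the obstacle.** Known circuit constructions show that, under either relaxation, an ensemble of constant-size trees can be shortened by any constant factor at polynomial cost.

The main text states the results and outlines the arguments. Complete proofs are in the appendix.

## 2. Preliminaries

**Setting.** Inputs are Boolean vectors. We identify $x\in\{0,1\}^N$ with the set of its ones and write $|x|$ for its Hamming weight. *Layer* $j$ is the set of inputs of weight $j$. For odd $n$, $\mathrm{MAJ}_n(x)=1$ iff $|x|\ge(n+1)/2$. We write $(a)_j=a(a-1)\cdots(a-j+1)$, with $(a)_0=1$.

**Standard Tools.** We use three facts.

1. *Symmetrization* (Minsky and Papert, 1969). If a polynomial on $\{0,1\}^N$ has degree at most $d$, its average over layer $j$ is a polynomial in $j$ of degree at most $d$. Indeed, a multilinear monomial of degree $s$ has average $(j)_s/(N)_s$.
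2. *Hoeffding's inequality* (Hoeffding, 1963). Draw $b$ items without replacement from a $0/1$ population with mean $\pi$. The sample mean is at least $\pi+t$ with probability at most $e^{-2bt^2}$, and the same bound holds for being at most $\pi-t$.
3. *The prime number theorem.* For fixed $0<\alpha<1$, the interval $[\alpha m,m-1]$ contains $\Omega(m/\log m)$ primes.

## 3. Ensemble and Compression Types

### 3.1. Ensembles and Base Models

A *decision tree* tests one feature at each internal node, tests no feature twice on a path, and has leaves labeled $0$ or $1$. Its *size* is its number of leaves. For a leaf $\ell$, let $A_\ell$ and $B_\ell$ be the sets of features that its path requires to be $1$ and $0$, respectively.

A *$k$-ensemble* consists of trees $f_1,\dots,f_k$. Its *vote count* is $V(x)=\sum_i f_i(x)$, and it predicts $1$ iff $V(x)\ge(k+1)/2$. As in Akutsu et al. (2023), majority-vote ensembles always have an odd number of trees. Two ensembles are *equivalent* if they agree on every input.

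*Conditioning* fixes some features and deletes the branches that contradict them. The depth of a conditioned tree is the largest number of free features on the path of a surviving leaf.

### 3.2. Compression Types

We study two quantities, for odd $k<n$.

> **General compression.** $S(n,k,r)$ is the least $s$ such that every $n$-ensemble of trees of size at most $r$ has an equivalent $k$-ensemble of trees of size at most $s$.

> **Majority compression.** $M(n,k)$ is the least $s$ such that a $k$-ensemble of trees of size at most $s$ computes $\mathrm{MAJ}_n$.

The new trees are arbitrary, and we place no limit on the time needed to find them. Both quantities are nonincreasing in $k$, because adding a constant-$0$ tree and a constant-$1$ tree changes no prediction. Evaluating the original trees one after another gives $S(n,k,r)\le r^n$.

## 4. Predictions vs. Vote Counts

Equivalent ensembles can have very different vote counts. Our main technical result shows that this freedom disappears when a shallow ensemble with a low enough voting threshold computes a threshold of the Hamming weight. We allow general thresholds because they arise under conditioning.

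**Theorem 4.1 (Rigidity).** *For every $\varepsilon\in(0,1]$, the following holds for all sufficiently large $N$. Let $V$ be a sum of $k\le2N$ decision trees of depth at most $d$ on $\{0,1\}^N$, where $kd^2\le N^2/18$. Let $m$ and $\theta$ be integers with $N/3\le m\le2N/3$ and $\theta\le(2-\varepsilon)m$. If*
$$V(x)\ge\theta\iff|x|\ge m\qquad\text{for all }x,$$
*then $V(x)=|x|-m+\theta$ for all $x$.*

*Proof Sketch.* The paths followed by one input contain at most $kd$ tests. This confines $V$ to $O(kd/N)$ values on each of the layers $m$ and $m-1$. A lemma of Hegedűs (2010) transfers these sets of values, modulo a large prime $p$, to layers $m-p$ and $m-p-1$. We deduce that $V(x)-|x|+m-\theta$ is nonnegative on the first of these layers and nonpositive on the second. Each prime therefore gives a root of its symmetrization, and there are more primes than the degree allows. The full proof is in Appendix A.

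The constant $2$ in the bound on $\theta$ is optimal. The function $2|x|-x_1$ is a sum of $2N-1$ trees of depth one, and it is at least $2m-1$ exactly when $|x|\ge m$.

**Corollary 4.2.** *For sufficiently large $n$ and every $k<n$, a $k$-ensemble computing $\mathrm{MAJ}_n$ contains a tree of depth greater than $n/\sqrt{18k}$.*

*Proof.* Otherwise Theorem 4.1 applies with $\varepsilon=1$, $m=(n+1)/2$ and $\theta=(k+1)/2$. It gives $V(0)=(k-n)/2<0$, which is impossible. $\square$

## 5. Impact of Tree Count on Tree Size

A deep tree can still be small, as in the construction of Akutsu et al. Bounding size thus takes further work. Table 1 summarizes the outcome.

**Table 1.** Size of the largest tree after exact compression.

| Original model | New tree count | Lower bound (this work) | Upper bound |
|---|---|---|---|
| $n$ trees of size $r\ge4$, worst case | $n-2$ | $r^{\Omega(\sqrt n)}$ | $r^n$ |
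| $n$ trees of size $r\ge4$, worst case | any $k<n$ | $r^{\Omega(n/\sqrt k)}$ | $r^n$ |
| $\mathrm{MAJ}_n$ | $n-2c$, with $c\le n^{1/2-\delta}$ | $n^{\Omega(c)}$ | $n^{O(c)}$ |
| $\mathrm{MAJ}_n$ | $k\le n-\sqrt n$ | $2^{\Omega(n/\sqrt k)}$ | $2^n$ |

### 5.1. Removing Trees from a General Ensemble

**Theorem 5.1.** *For sufficiently large $n$, every $k<n$, and every power of two $q\ge2$,*
$$S(n,k,2q)\ \ge\ \frac1k\left(\frac{q+1}{2}\right)^{n/\sqrt{18k}}.$$
*Consequently, $S(n,k,r)\ge r^{\Omega(n/\sqrt k)}$ for all $r\ge4$.*

*Proof Sketch.* Let each original tree read an address and return the addressed bit, on its own block of features. Fix everything at random except the addressed bits. The prediction becomes $\mathrm{MAJ}_n$. If an equivalent $k$-ensemble has few leaves, some such conditioning makes all its trees shallow, contradicting Corollary 4.2. See Appendix B.

For $q=2$, the original trees have depth two and four leaves. Taking $k=n-2$ answers question (i).

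### 5.2. Removing Trees from the Majority Function

**Proposition 5.2.** *There is a constant $\rho_0$ such that, for all integers $1\le c\le\sqrt n/\rho_0$,*
$$\frac1n\left(\frac{\sqrt n}{c}\right)^{c/40}\ \le\ M(n,n-2c)\ \le\ 2\left(\frac{4en}{c}\right)^{c}.$$

*Proof Sketch.* The upper bound is a symmetric form of the construction of Akutsu et al. For the lower bound, assume that there are few leaves and choose a sparse random set $Y$ of features. Every large subset of $Y$ lies in a subcube on which all trees are shallow, so rigidity gives $V(y)=|y|-c$ on these subsets. A finite-difference inequality shows that this identity requires a leaf with $\Omega(c)$ positive literals, all inside $Y$. A random $Y$ is unlikely to contain such a set. See Appendix C.

This yields the answer to question (ii), proved in Appendix D.

**Theorem 5.3.**

1. *For fixed $\delta>0$ and $1\le c\le n^{1/2-\delta}$, we have $M(n,n-2c)=n^{\Theta(c)}$, with constants depending only on $\delta$.*
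2. *For a function $k=k(n)<n$, the size $M(n,k)$ is polynomially bounded if and only if $n-k=O(1)$.*
3. *For $k\le n-\sqrt n$, we have $M(n,k)\ge2^{\Omega(n/\sqrt k)}$.*

### 5.3. Exact Compression vs. Relaxed Compression

Our lower bounds need both exact agreement and equal voting weights.

**Proposition 5.4.** *Let $f$ be an $n$-ensemble of trees of size at most $r$.*

1. *For every integer $b\ge1$, $f$ equals a threshold of a weighted sum of at most $\lceil n/b\rceil\lceil\log_2(b+1)\rceil$ trees of size at most $r^b$.*
2. *For every $k<n$, every $\eta\in(0,1)$ and every input distribution, some $k$-ensemble of trees of size $r^{O((n/k)^2\log(2n/\eta))}$ disagrees with $f$ with probability at most $\eta$.*

Part 1 is the folklore method of writing block sums in binary. Part 2 adapts the randomized circuit of Kulikov and Podolskii (2017). Both are proved in Appendix E.

## 6. Practical Implications

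Exact compression to a shorter majority vote cannot serve as an efficient general preprocessing step for explanation algorithms, since its output may be superpolynomially large. On the ensembles of Theorem 5.1, the quantity $s^k$ that governs path enumeration becomes $r^{\Omega(n\sqrt k)}$, compared with at most $r^n$ before compression. A method that must shorten every ensemble at polynomial cost has to change the voting rule, change the base models, or accept some errors.

## 7. Related Work

The closest works are Kumano and Akutsu (2022) and Akutsu et al. (2023), discussed above. Vidal and Schiffer (2020) and Komusiewicz et al. (2023) bound the depth and size needed to replace an ensemble by a single tree. Emine et al. (2025) and Akkerman et al. (2026) develop optimization methods for pruning and compressing weighted ensembles. Besides Bassan et al. (2025), the analysis of an ensemble through one path per tree appears in Chen et al. (2019), and Ordyniak et al. (2024) also parameterize explanation problems by the number of trees.

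In circuit complexity, Kulikov and Podolskii (2017), Posobin (2017) and Hrubeš et al. (2019) study majority as a majority of smaller threshold gates. Our base models can be arbitrary adaptive, nonmonotone trees. The edge-counting argument in that literature gives $k\sqrt d=\Omega(n)$ for $k$ gates of fan-in $d$. This is numerically stronger than Corollary 4.2 when $k\ll n^{2/3}$, but gives only a constant when $k=\Theta(n)$.

Several of our tools have known origins. Lemma A.1 is a form of the lemma of Hegedűs (2010), which Hrubeš et al. applied to majority circuits. Von zur Gathen and Roche (1997) and Cohen et al. (2017) use congruences modulo large primes to constrain univariate integer-valued polynomials. Combining a selector gadget with a random restriction to obtain size bounds follows Krause and Pudlák (1997).

## 8. Limitations and Future Work

We rule out polynomial-size exact compression, but we do not determine its worst-case cost: the exponent in $S(n,n-2,r)$ lies between $\Omega(\sqrt n)$ and $n$. Extending Theorem 4.1 to linear depth would close this gap. Our constants are not optimized. The results also concern worst-case ensembles, and trained models may contain much more redundancy.

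## 9. Conclusion

A majority vote of trees cannot in general be shortened exactly at polynomial cost, even by two trees. For the majority function, only a bounded number of trees can be removed at such a cost. In both cases the reason is that the predictions of a shallow ensemble for majority determine its entire vote count.

## Impact Statement

This work proves limits on model compression. We do not foresee direct societal harms from it.

# Appendix

**Appendix A** proves Theorem 4.1.
**Appendix B** proves Theorem 5.1.
**Appendix C** proves Proposition 5.2.
**Appendix D** proves Theorem 5.3.
**Appendix E** proves Proposition 5.4.

## A. Proof of Theorem 4.1

We first prove the form of Hegedűs's lemma that we need.

**Lemma A.1.** *Let $F$ be a polynomial with integer coefficients and degree at most $D$ that vanishes on layer $j$ of $\{0,1\}^N$, where $j+D\le N$. If $p$ is a prime with $D<p\le j$, then $p$ divides $F(y)$ for every $y$ in layer $j-p$.*

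*Proof.* The input $y$ has $N-j+p\ge p+D$ zeros. Choose a set $U$ of exactly $p+D$ of them. Fix the coordinates outside $U$ according to $y$, and reduce using $x_i^2=x_i$. For $A\subseteq U$ this gives
$$F(y\cup A)=\sum_{S\subseteq A,\ |S|\le D}a_S,$$
with integers $a_S$ and $a_\emptyset=F(y)$. Summing over all $A\subseteq U$ of size $p$ yields
$$0=\sum_{S\subseteq U,\ |S|\le D}a_S\binom{p+D-|S|}{D}.$$
For $1\le|S|\le D$, the product $(p+D-|S|)_D$ contains the factor $p$, while $p\nmid D!$. The corresponding binomial coefficient is therefore divisible by $p$. For $S=\emptyset$, none of the factors $p+1,\dots,p+D$ is divisible by $p$. Hence $p\mid a_\emptyset$. $\square$

*Proof of Theorem 4.1.* We may take $d$ to be the largest depth of a tree. It is a positive integer, since $V$ is not constant. The indicator of a leaf $\ell$ is $\prod_{i\in A_\ell}x_i\prod_{i\in B_\ell}(1-x_i)$. Thus $Q:=V-\theta$ is a polynomial with integer coefficients and degree at most $d$.

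Put $R:=\lfloor3kd/N\rfloor$. The assumptions give
$$Rd\le\frac{3kd^2}{N}\le\frac N6,\qquad R\le\frac{3\sqrt k\,\sqrt{kd^2}}{N}\le\sqrt N.\tag{1}$$
Write $x^i$ for $x$ with coordinate $i$ flipped.

**Claim 1.** *For every $x$ and every set $I$ of at least $N/3$ coordinates, some $i\in I$ satisfies $|Q(x)-Q(x^i)|\le R$.*

*Proof.* Consider the path followed by $x$ in each tree. Flipping a coordinate can change a tree's output only if that coordinate lies on its path. Therefore $\sum_i|Q(x)-Q(x^i)|\le kd$. The claim follows by averaging over $I$, since the differences are integers. $\square$

An input in layer $m$ has at least $N/3$ ones, and flipping any of them makes $Q$ negative. An input in layer $m-1$ has at least $N/3$ zeros, and flipping any of them makes $Q$ nonnegative. By Claim 1,
$$0\le Q\le R-1\ \text{ on layer }m,\qquad -R\le Q\le-1\ \text{ on layer }m-1.\tag{2}$$

Let $\mathcal P$ be the set of primes in $[(1-\varepsilon/3)m,\ m-1]$. Every $p\in\mathcal P$ satisfies $p\ge2N/9>Rd$. For sufficiently large $N$, all these primes are odd, and
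$$|\mathcal P|>2\sqrt N,\qquad p>3R,\qquad p-R>N/5,\qquad 2p-R>\theta.\tag{3}$$
The first inequality is the prime number theorem. The others follow from (1); for the last, note that $2p-\theta\ge\varepsilon m/3\ge\varepsilon N/9$.

**Claim 2.** *For $p\in\mathcal P$, we have $-p\le Q\le-p+R-1$ on layer $m-p$.*

*Proof.* By (2), the polynomial $\prod_{a=0}^{R-1}(Q-a)$ vanishes on layer $m$. Its degree is at most $Rd<p$, and $m+Rd\le N$. By Lemma A.1 and the primality of $p$, every $y$ in layer $m-p$ satisfies
$$Q(y)=a-tp$$
for some integers $t$ and $0\le a\le R-1$. Since $Q(y)<0$, we have $t\ge1$. Since $Q(y)\ge-\theta>R-2p$, we have $t\le1$. $\square$

**Claim 3.** *For $p\in\mathcal P$, we have $Q\le-p-1$ on layer $m-p-1$.*

*Proof.* Apply Lemma A.1 to $\prod_{a=1}^{R}(Q+a)$, which vanishes on layer $m-1$. Every $z$ in layer $m-p-1$ then satisfies $Q(z)=-a-tp$ for some integers $t$ and $1\le a\le R$.

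The input $z$ has at least $N/3$ zeros. By Claim 1 it has a neighbor $y$ in layer $m-p$ with $|Q(z)-Q(y)|\le R$. Claim 2 now gives $|Q(z)+p|\le2R$, so
$$|t-1|\,p=|Q(z)+p+a|\le3R<p.$$
Thus $t=1$, as required. $\square$

Claim 2 and $Q\ge-\theta$ imply $\theta>p-R>N/5$. Evaluating $V$ at the all-ones input shows that $k\ge\theta$. Together with $kd^2\le N^2/18$, this gives $d<\sqrt N$. By (3), $|\mathcal P|>2d$.

Define $E(x):=Q(x)-|x|+m$, which has degree at most $d$. For every $p\in\mathcal P$, Claims 2 and 3 give
$$E\ge0\ \text{ on layer }m-p,\qquad E\le0\ \text{ on layer }m-p-1.$$
Let $g$ be the univariate polynomial of degree at most $d$ that gives the layer averages of $E$. It has a real root in each interval $[m-p-1,m-p]$. These intervals are disjoint, because distinct odd primes differ by at least two. There are more than $d$ of them, so $g$ is identically zero.

On each layer $m-p$, the function $E$ is nonnegative and has average zero, so it vanishes there. The layer averages of $E^2$ form a polynomial of degree at most $2d$, which now has more than $2d$ roots. Hence $E^2$ has average zero on every layer, and $E$ vanishes everywhere. $\square$

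## B. Proof of Theorem 5.1

**The construction.** Take $n$ disjoint blocks of features. Each block has $\log_2q$ address bits, encoding some $a\in[q]$, and data bits $u_1,\dots,u_q$. The tree of the block reads the address and outputs $u_a$. It has $2q$ leaves. Let $f$ be the ensemble of these $n$ trees.

Put $\lambda=(q+1)/2$ and $d=n/\sqrt{18k}$. Suppose that an equivalent $k$-ensemble has $L<\lambda^d$ leaves in total.

**The conditioning.** Independently in each block, fix the address $a$ and all data bits other than $u_a$ uniformly at random. Leave $u_a$ free. Under every such conditioning, $f$ becomes $\mathrm{MAJ}_n$ on the free features.

Fix a leaf of the $k$-ensemble. For block $j$, define a random variable $X_j$ as follows. It is $0$ if the path of the leaf contradicts a fixed bit of that block. Otherwise, it is $\lambda$ if the path tests the free bit of the block, and $1$ if it does not.

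Suppose that the path tests $t$ data bits of block $j$. The free bit is one of them with probability $t/q$. Ignoring the tests on address bits can only increase $X_j$, so
$$\mathbb E X_j\le\Bigl(1-\frac tq\Bigr)2^{-t}+\lambda\,\frac tq\,2^{-(t-1)}=(1+t)2^{-t}\le1.$$
The blocks are independent, so $\mathbb E\prod_jX_j\le1$. By Markov's inequality, the probability that the leaf survives and tests more than $d$ free features is at most $\lambda^{-d}$.

Since $L\lambda^{-d}<1$, some conditioning leaves all $k$ trees with depth at most $d$. This contradicts Corollary 4.2. Hence $L\ge\lambda^d$, and some tree has at least $\lambda^d/k$ leaves.

**General $r$.** Let $q$ be the largest power of two with $2q\le r$. Then $\lambda\ge\max\{3/2,r/8\}$, so $\lambda^7\ge(3/2)^6r/8\ge r$. The factor $1/k$ is absorbed into the exponent because $n/\sqrt k\ge\sqrt n$. $\square$

## C. Proof of Proposition 5.2

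### C.1. Three Lemmas

**Lemma C.1.** *Let $n$ be sufficiently large, and let a $k$-ensemble with $k<n$ compute $\mathrm{MAJ}_n$. Suppose that after fixing at most $n/5$ features, every tree has depth at most $n/(6\sqrt k)$. Then $V(x)=|x|-(n-k)/2$ for every $x$ consistent with the fixed values.*

*Proof.* Suppose that $N\ge4n/5$ features are free and $a\le n/5$ are fixed to $1$. Put $m=(n+1)/2-a$ and $\theta=(k+1)/2$. The conditioned vote count reaches $\theta$ exactly when at least $m$ free features equal $1$. For $n\ge15$,
$$\frac N3\le\frac{n-a}{3}\le m\le\frac{n+1}{2}\le\frac{2N}{3}.$$
Also $m\ge3n/10$, so $\theta\le n/2\le5m/3$. Finally, $k\le2N$, and $d=n/(6\sqrt k)$ satisfies $kd^2=n^2/36\le N^2/18$. Theorem 4.1 with $\varepsilon=1/3$ gives
$$V(x)=(|x|-a)-m+\theta=|x|-(n-k)/2.\qquad\square$$

**Lemma C.2.** *Let $n\ge40$, $w>0$ and $\ln L\le w/40$. Given at most $L$ subsets of $[n]$, each of size greater than $w$, some set of at most $n/20$ elements meets them all.*

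*Proof.* Draw $\lfloor n/20\rfloor>n/40$ elements independently and uniformly. Each given set is missed with probability less than $e^{-w/40}\le1/L$. Apply the union bound. $\square$

**Lemma C.3.** *Let $K,h,c$ be positive integers and let $b\ge K+h$. Let $G:\{0,1\}^b\to\mathbb R$ be a sum of conjunctions, each with at most $K$ positive literals and any number of negative literals. If $G(y)=|y|-c$ whenever $|y|\ge b-h$, then $K\ge1+ch/b$.*

*Proof.* Write $\Delta\phi(u)=\phi(u+1)-\phi(u)$. For a function $H$ on $\{0,1\}^b$, let $\overline H(u)$ be its average over the inputs with exactly $u$ zeros. Define the linear functional
$$\Lambda(H):=\Delta^h\left[\frac{\overline H(u)}{(b-u)_K}\right]_{u=0}.$$
It depends only on inputs with at most $h$ zeros. We will use the identity
$$\Delta^i\,\frac1{(a-u)_j}=\frac{j(j+1)\cdots(j+i-1)}{(a-u)_{j+i}},\qquad a-u\ge j+i,\tag{4}$$
which holds for integers $i,j\ge0$ by induction on $i$. Empty products equal $1$.

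**The functional is nonnegative on each conjunction.** Contradictory conjunctions are zero and can be discarded. If $H$ has $s\le K$ positive and $t$ negative literals on distinct features, then $\overline H(u)=(b-u)_s(u)_t/(b)_{s+t}$. Hence
$$\frac{\overline H(u)}{(b-u)_K}=\frac{\psi(u)\phi(u)}{(b)_{s+t}},\qquad\psi(u)=(u)_t,\qquad\phi(u)=\frac1{(b-s-u)_{K-s}}.$$
The product rule for differences gives
$$\Delta^h(\psi\phi)(0)=\sum_{i=0}^h\binom hi\,\Delta^i\psi(0)\,\Delta^{h-i}\phi(i).$$
Here $\Delta^i\psi(0)$ equals $t!$ when $i=t$ and $0$ otherwise. Each $\Delta^{h-i}\phi(i)$ is nonnegative by (4), which applies because $b\ge K+h$. Thus $\Lambda(H)\ge0$, and so $\Lambda(G)\ge0$.

**Evaluating the functional on $G$.** For $0\le u\le h$,
$$\frac{\overline G(u)}{(b-u)_K}=\frac{b-u-c}{(b-u)_K}=\frac1{(b-u)_{K-1}}-\frac{c-K+1}{(b-u)_K}.$$
Let $C=K(K+1)\cdots(K+h-2)/(b)_{K+h}$, which is positive. By (4),
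$$
\begin{aligned}
\Lambda(G)&=C\,\bigl[(K-1)(b-K-h+1)-(c-K+1)(K+h-1)\bigr]\\
&=C\,\bigl[(K-1)b-c(K+h-1)\bigr].
\end{aligned}
$$
Therefore $(K-1)b\ge c(K+h-1)\ge ch$. $\square$

### C.2. The Lower Bound

Put $\rho=\sqrt n/c\ge\rho_0$ and $w=\sqrt n/12$, where $\rho_0$ is a sufficiently large absolute constant. Since $n\ge\rho^2$, this also makes $n$ sufficiently large. Suppose that an ensemble of $k=n-2c$ trees computes $\mathrm{MAJ}_n$ with
$$L<\rho^{c/40}$$
leaves in total. It suffices to derive a contradiction, because some tree has at least $L/n$ leaves.

We have
$$\ln L<\frac{\sqrt n\,\ln\rho}{40\rho}\le\frac w{40}.\tag{5}$$
By Lemma C.2, there is a set $Z$ with $|Z|\le n/20$ that meets every $A_\ell$ of size greater than $w$. Let $U=[n]\setminus Z$.

Call a set $W\subseteq U$ a *large union* if $|W|>n/10$ and $W$ is a union of at most $2\sqrt n$ sets of the form $B_\ell\cap U$. There are at most $L^{2\sqrt n}$ large unions.

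Let $K=\lceil c/20\rceil$, and choose a multiple $b$ of $20$ with
$$\frac n{4\sqrt\rho}\le b\le\frac n{2\sqrt\rho}.$$
Since $n/\sqrt\rho=c^2\rho^{3/2}$ and $\rho_0$ is large, such a $b$ exists, and it satisfies $b\le n/20$ and $19b/20\ge K$.

**Claim 4.** *There is a set $Y\subseteq U$ of size $b$ such that:*

*(a) $|Y\cap W|>b/20$ for every large union $W$;*

*(b) every leaf with $A_\ell\subseteq Y$ has $|A_\ell|\le K$.*

*Proof.* Choose $Y$ uniformly among the $b$-subsets of $U$. A large union contains more than a tenth of $U$. By Hoeffding's inequality and (5), property (a) fails with probability at most
$$L^{2\sqrt n}e^{-b/200}\le\exp\left(\frac{n\ln\rho}{20\rho}-\frac n{800\sqrt\rho}\right)<\frac12.$$
Since $b/|U|\le\rho^{-1/2}$, property (b) fails with probability at most
$$L\rho^{-(K+1)/2}\le\rho^{-1/2}<\frac12.\qquad\square$$

Fix such a set $Y$.

**Claim 5.** *Every input $y\subseteq Y$ with $|y|\ge19b/20$ satisfies $V(y)=|y|-c$.*

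*Proof.* Start with $W=\emptyset$. As long as some leaf satisfies
$$B_\ell\cap y=\emptyset\qquad\text{and}\qquad|(B_\ell\cap U)\setminus W|>w,$$
add $B_\ell\cap U$ to $W$. The set $W$ always remains disjoint from $y$.

Suppose that $|W|$ exceeds $n/10$ at some point. The first time this happens, at most $n/(10w)+1\le2\sqrt n$ steps have been made, so $W$ is a large union. But $|Y\cap W|\le|Y\setminus y|\le b/20$, contrary to (a). The process therefore ends with $|W|\le n/10$.

Fix the features of $y$ to $1$ and those of $Z\cup W$ to $0$. The input $y$ is consistent with this assignment, and at most $n/20+n/20+n/10=n/5$ features are fixed.

Consider a surviving leaf. It has $A_\ell\cap Z=\emptyset$, so $|A_\ell|\le w$. It also has $B_\ell\cap y=\emptyset$, so the stopping rule gives $|B_\ell\setminus(Z\cup W)|\le w$. The conditioned trees thus have depth at most $2w=\sqrt n/6\le n/(6\sqrt k)$. Lemma C.1 proves the claim. $\square$

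Finally, fix all features outside $Y$ to $0$. By (b), the vote count becomes a sum of conjunctions on $Y$, one for each surviving leaf labeled $1$, with at most $K$ positive literals each. Claim 5 lets us apply Lemma C.3 with $h=b/20$. It gives $K\ge1+c/20$, contradicting $K=\lceil c/20\rceil$. $\square$

### C.3. The Upper Bound

Let $k=n-2c$, and let $a$ be the number of ones among the first $2c$ features. Modify the other $k$ bits as follows. If $a\ge c$, change their first $a-c$ zeros to ones. If $a<c$, change their first $c-a$ ones to zeros. If there are too few such bits, change all of them. Tree $i$ outputs the $i$th modified bit.

The vote count is $\min\{k,\max\{0,|x|-c\}\}$. It reaches $(k+1)/2$ exactly when $|x|\ge(n+1)/2$.

Tree $i$ first reads the $2c$ initial features. It then scans the remaining bits that precede its own, stopping once it has found $|a-c|\le c$ bits to change. Last, it reads its own bit. The outcome of the scan is determined by a set of at most $c$ positions. The size is therefore at most
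$$2\cdot4^c\sum_{j\le c}\binom nj\le2\left(\frac{4en}{c}\right)^c.\qquad\square$$

## D. Proof of Theorem 5.3

**Part 1.** For large $n$, Proposition 5.2 gives
$$n^{\delta c/40-1}\le M(n,n-2c)\le n^{O(c)}.$$
If $c\ge80/\delta$, the left side is at least $n^{\delta c/80}$. If $c<80/\delta$, use Corollary 4.2. A tree has more leaves than its depth, so
$$M(n,n-2c)\ge\sqrt{n/18}\ge n^{1/3}\ge n^{\delta c/240}.$$

**Part 2.** If $n-k$ is bounded, the upper bound of Proposition 5.2 is polynomial. Otherwise, for every fixed $c$ there are infinitely many $n$ with $k\le n-2c$. For all large such $n$, monotonicity gives $M(n,k)\ge c^{-c/40}n^{c/80-1}$. Since $c$ is arbitrary, no polynomial bound holds.

**Part 3.** Suppose first that $n/2<k\le n-\sqrt n$. Put $c_0=\lfloor\sqrt n/\rho_0\rfloor$, where we may assume $\rho_0\ge2$. Then $k\le n-2c_0$, and Proposition 5.2 gives
$$M(n,k)\ge M(n,n-2c_0)\ge\rho_0^{c_0/40}/n=2^{\Omega(\sqrt n)}=2^{\Omega(n/\sqrt k)}.$$

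Now let $k\le n/2$ and $w=n/(12\sqrt k)$. Suppose that a $k$-ensemble for $\mathrm{MAJ}_n$ has $L\le e^{w/40}$ leaves in total. By Lemma C.2, choose a set $Z$ meeting every $A_\ell$ of size greater than $w$. By the same lemma, choose a set $O$ meeting every $B_\ell\setminus Z$ of size greater than $w$. Both have size at most $n/20$, and we may delete from $O$ any elements of $Z$.

Fix $Z$ to $0$ and $O$ to $1$. Every surviving leaf tests at most $2w=n/(6\sqrt k)$ free features. By Lemma C.1, the vote count equals $|x|-(n-k)/2$ on a subcube of dimension at least $9n/10$. Two of its values therefore differ by at least $9n/10>k$, which is impossible. Hence $M(n,k)\ge e^{w/40}/k=2^{\Omega(n/\sqrt k)}$. $\square$

## E. Proof of Proposition 5.4

Any Boolean function of $b$ trees of size at most $r$ has a tree of size at most $r^b$, obtained by evaluating them in sequence and removing repeated tests.

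**Part 1.** Split the trees into $\lceil n/b\rceil$ groups of at most $b$ trees. For each group, use one tree for each binary digit of its vote count, weighted by the corresponding power of two. The weighted sum equals the original vote count.

**Part 2.** Let $\alpha=k/n$ and $b=\lceil18\alpha^{-2}\ln(2n/\eta)\rceil$. If $b>n$, use a single tree of size at most $r^n\le r^b$ and pad with pairs of constant trees.

Otherwise, partition the trees uniformly at random into groups of prescribed sizes $b_j\in[b,2b)$. Let $s_j(x)$ be the vote count of group $j$, and put
$$t_j=\lceil(1-\alpha)b_j/2\rceil,\qquad w_j=b_j/2-t_j.$$
Since $\alpha b\ge6$, we have $\alpha b_j/3\le w_j\le\alpha b_j/2$.

Replace group $j$ by the $2w_j$ trees that compute the conditions $s_j(x)\ge i$, for $t_j<i\le b_j-t_j$. Each has size at most $r^{2b}$. Their total number is $n-2\sum_jt_j$, which is odd and at most $k$, so we can pad to exactly $k$ trees. The new vote count minus $k/2$ equals
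$$\sum_j\max\bigl\{-w_j,\ \min\{w_j,\ s_j(x)-b_j/2\}\bigr\}.\tag{6}$$

Fix $x$, and let $\beta=V(x)/n-1/2$ for the original vote count $V$. By Hoeffding's inequality, except with probability at most $2ne^{-b\alpha^2/18}\le\eta$, every group satisfies
$$|s_j(x)/b_j-1/2-\beta|<\alpha/6.$$
Assume that this holds. If $|\beta|\le\alpha/6$, no term of (6) is truncated, and the sum equals $V(x)-n/2$. If $|\beta|>\alpha/6$, every term has the sign of $\beta$. In both cases the prediction is preserved.

Each input is thus misclassified with probability at most $\eta$ over the partition. Averaging over the input distribution gives one partition whose error is at most $\eta$. $\square$
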